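\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionW}{Assumption W}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\SSS}{\widetilde S}

\title{\Large A Short Proof of the Validity of Identification-Robust Tests\\ in Endogenous Functional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
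\citet{seo} proposed a test for the slope function in endogenous functional linear regression, and showed that it has correct asymptotic size whatever the relevance of the auxiliary variable and is consistent against every detectable alternative. The proof invokes an invariance principle for dependent random functions and two limit theorems for kernel long-run covariance estimators. We give a short, self-contained proof. Restarting the process at the beginning of each of $n$ blocks makes the blocks independent, at a total cost of order $n$ regardless of their length. This one estimate reduces both the statistic and its critical value to sums of independent terms, for which Lyapunov's theorem and a variance bound suffice. The argument treats the null, fixed alternatives and local alternatives together. It also removes the eighth-moment, bias and minimum-bandwidth conditions of the original theorem.
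\end{abstract}

\section{Introduction}

In the functional linear model (FLM), a scalar response $y_t$ depends on a random function $X_t$ through
\begin{equation}\label{flm}
y_t=\langle X_t,\theta\rangle+u_t,\qquad \E[u_t]=0 .
\end{equation}
When $X_t$ is correlated with $u_t$, inference is based on an auxiliary function $Z_t$ that is not. Estimators of $\theta$ then have to invert the cross-covariance operator $C_{XZ}$, which calls for injectivity and spectral conditions (see, e.g., \citealp{fvb,ss}). \citet{seo} avoids the inversion by testing the moment restriction directly, in the manner of \citet{ar}. The main theorem of that paper (Theorem~4.1, which builds on Theorems~3.1--3.2 and Corollary~3.1) concerns the test of $\theta=\theta_0$ with an estimated critical value. Its rejection probability tends to the nominal level under the null, with no condition on $C_{XZ}$, and tends to one whenever $C_{XZ}(\theta-\theta_0)\neq0$.

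Most of the work in the original proof is done by three external results. The limit of the statistic comes from the invariance principle of \citet{bhr13}. Under the null, the critical value is controlled by the central limit theorem for kernel estimators of \citet{bhr16}, whose proof uses fourth-order cumulant sums and $m$-dependent approximation; a bias expansion is then added. Under the alternative, the consistency theorem of \citet{hkr} is used instead.

Other routes to these ingredients are known. \citet{jirak} proves the invariance principle under second moments, and \citet{ch} derive the central limit theorem by martingale approximation. For kernel estimators, \citet{vd}, following \citet{lw}, combines $m$-dependent and martingale approximations with Burkholder's inequality under fourth moments. The closest result in spirit is that of \citet{dd}, who use blocking to show that, in finite dimensions, kernel estimators are consistent under the conditions of the central limit theorem. Here consistency in operator or Hilbert--Schmidt norm would not be enough, because the critical value involves a growing number of estimated eigenvalues.

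Our proof uses none of these results. Let $\xi_t$ be the centered moment sequence, cut $\{1,\dots,T\}$ into $n$ blocks, and give each block its own independent past. The resulting sequence $\zeta_t$ has independent blocks, and the dependence assumption gives at once
\begin{equation}\label{key}
\sum_{t=1}^T\big(\E\|\xi_t-\zeta_t\|^p\big)^{1/p}\le n\Delta ,
\end{equation}
for some $p>2$ and a constant $\Delta$. Since \eqref{key} bounds a sum of norms, the dependence can always be removed by the triangle inequality. What remains is to choose $n$.

We use \eqref{key} in three ways. First, $n=2$ gives a maximal inequality by a one-line recursion. Second, $n\approx T^{1/3}$ gives the central limit theorem, and a fixed $n$ turns it into the invariance principle. Third, $n\approx T/h^{3/5}$, where $h$ is the bandwidth, handles the critical value. These blocks are long enough for the cost in \eqref{key} to vanish and short enough for the kernel to be nearly one on each of them. The kernel estimator is therefore, up to negligible terms, the sample covariance of independent block sums. That operator is nonnegative, so convergence of its trace controls all the eigenvalues together, and no rate for the bias is needed.

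Several of the devices are classical. Blocking goes back to \citet{bern}, and replacing the past by an independent copy is the idea behind the dependence notion of \citet{hk}. Moment bounds by doubling appear in \citet[Chapter~V]{doob} and, for maxima, in \citet{pu} and \citet{mp}. The sample covariance of block sums is the estimator of \citet{carl}, and splitting a quadratic form into diagonal and off-diagonal parts is standard (see, e.g., \citealp{vd}). The tests and the theorems are Seo's. What we add is the short argument and the weaker conditions in Section~\ref{sec4}.

Section~\ref{sec2} describes the model. Sections~\ref{sec3} and~\ref{sec4} state the results, numbered as in \citet{seo}, and Section~\ref{sec5} concludes. The Supplement contains the complete proofs.

\section{Functional linear model with an endogenous regressor}\label{sec2}

Let $\HH=L^2[0,1]$, and let $v_1\otimes v_2$ be the map $\langle v_1,\cdot\rangle v_2$. The operator, Hilbert--Schmidt and trace norms satisfy $\|\cdot\|_{\op}\le\|\cdot\|_{\HS}\le\|\cdot\|_{\tr}$, and each equals $\|v_1\|\|v_2\|$ at $v_1\otimes v_2$. For a random element $\xi$ we write $\|\xi\|_p=(\E\|\xi\|^p)^{1/p}$. The variables $X_t,Z_t\in\HH$ have mean zero, and $C_{XZ}=\E[X_t\otimes Z_t]$.

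Put $\psi=\theta-\theta_0$. The null hypothesis is $H_0:\psi=0$. A fixed alternative is \emph{detectable} if $C_{XZ}\psi\neq0$. The local alternatives are $H_{\kappa,T}:\psi=\kappa\bar\psi/\sqrt T$, with $\kappa>0$ and $\|\bar\psi\|=1$.

\begin{assumption}\label{a1}
(i) Model \eqref{flm} holds; (ii) $\E[Z_tu_t]=0$; (iii) $X_t$, $Z_t$ and $u_t$ are $L^4$-$m$-approximable (Definition~\ref{def1} in the Supplement).
\end{assumption}

This is Assumption~1 of \citet{seo}. As in the proofs there, the innovations of the three sequences are understood to form one i.i.d.\ sequence.

\section{Identification-robust tests}\label{sec3}

With $u_{0,t}=y_t-\langle X_t,\theta_0\rangle$, the moment process is
\[
\SSS(r)=\frac1T\sum_{t=1}^{\lfloor Tr\rfloor}Z_tu_{0,t},\qquad 0\le r\le1 .
\]
Let $\mu$ be either Lebesgue measure on $[0,1]$ or $\sum_{i=1}^N(r_i-r_{i-1})\delta_{r_i}$, where $0=r_0<\dots<r_N=1$.

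\begin{assumptionW}
The weight $w$ is continuous and nonnegative on $[0,1]$, and $\int rw(r)\mu(dr)>0$.
\end{assumptionW}

The test statistic is $\|\sqrt Tg_w(\SSS)\|^2$, where
\[
g_w(f)=C_w\int f(r)w(r)\mu(dr),\qquad
C_w^{-2}=\int\Big(\int_{[s,1]}w(r)\mu(dr)\Big)^2\mu(ds).
\]
We also set $D_w=C_w\int rw(r)\mu(dr)>0$.

\subsection{Infeasible tests}

Define
\[
\eta_t(\psi)=Z_t\{u_t+\langle X_t,\psi\rangle\}-C_{XZ}\psi,\qquad
\Lambda_\psi=\sum_{s\in\mathbb Z}\E[\eta_0(\psi)\otimes\eta_s(\psi)],
\]
and let $\mathcal N_\psi$ be an $\HH$-valued Brownian motion with covariance $\Lambda_\psi$. Write $\Lambda_{Zu}=\Lambda_0$ and $\mathcal G_w=g_w(\mathcal N_0)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Lambda_{Zu}$. For $\alpha\in(0,1)$, let $q_\alpha$ be the $(1-\alpha)$-quantile of $\sum_j\lambda_j\nu_j^2$, where the $\nu_j$ are i.i.d.\ standard normal.

\begin{theorem}\label{t1}
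Let Assumption~\ref{a1} hold and let $\psi$ be fixed. Then the process $\sqrt T\{\SSS(r)-rC_{XZ}\psi\}$ converges weakly to $\mathcal N_\psi$ in the uniform norm. Hence $\sup_r\|\SSS(r)-rC_{XZ}\psi\|\to_p0$ and, for copies of the processes on a suitable probability space,
\begin{equation}\label{coupled}
\sup_{0\le r\le1}\big\|\sqrt T\{\SSS(r)-rC_{XZ}\psi\}-\mathcal N_\psi(r)\big\|\to_p0 .
\end{equation}
\end{theorem}

\begin{theorem}\label{t2}
Let Assumptions~\ref{a1} and W hold. Under $H_0$, $\|\sqrt Tg_w(\SSS)\|^2\to_d\|\mathcal G_w\|^2=_d\sum_j\lambda_j\nu_j^2$. Under a detectable alternative, $\|\sqrt Tg_w(\SSS)\|^2\to_p\infty$.
\end{theorem}

\begin{corollary}[Infeasible tests]\label{c1}
Under the same assumptions,
\[
\PP\{\|\sqrt Tg_w(\SSS)\|^2>q_\alpha\}\to
\begin{cases}\alpha&\text{under $H_0$, provided $\Lambda_{Zu}\ne0$,}\\ 1&\text{under a detectable alternative.}\end{cases}
\]
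\end{corollary}

\begin{remark}
Two qualifications are implicit in \citet{seo}. The first is the change of probability space in \eqref{coupled}, which is needed because normalized sums do not converge in probability even for i.i.d.\ data. The second is $\Lambda_{Zu}\neq0$: if $Z_t=0$, for example, the test never rejects. We assume $\Lambda_{Zu}\ne0$ in all statements about size and local power.
\end{remark}

\subsection{Local power}

The local results cost only a few more lines, so we include them.

\begin{theorem}\label{t3}
Let Assumptions~\ref{a1} and W hold. Under $H_{\kappa,T}$, $\|\sqrt Tg_w(\SSS)\|^2\to_d\|\mathcal G_w+\kappa D_wC_{XZ}\bar\psi\|^2$.
\end{theorem}

The local power function is $\pi_w(\kappa,\bar\psi)=\PP\{\|\mathcal G_w+\kappa D_wC_{XZ}\bar\psi\|^2>q_\alpha\}$.

\begin{theorem}[Locally optimal test]\label{t4}
Let Assumptions~\ref{a1} and W hold. Then $D_w\le1$, with equality if and only if $g_w(f)=f(1)$, as happens for $\mu=\delta_1$ and $w=1$. If $C_{XZ}\bar\psi\ne0$, this is the only $g_w$ that maximizes $\pi_w(\kappa,\bar\psi)$ for every $\kappa>0$.
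\end{theorem}

\section{Feasible critical values}\label{sec4}

Let $\widehat\xi_t=Z_tu_{0,t}-T^{-1}\sum_{s=1}^TZ_su_{0,s}$. Written as a double sum, the estimator in equation~(4.1) of \citet{seo} is
\begin{equation}\label{lrv}
\widehat\Lambda_{Zu}=\frac1T\sum_{s,t=1}^TK_{st}\,\widehat\xi_s\otimes\widehat\xi_t,\qquad
K_{st}=\mathrm k\Big(\frac{t-s}h\Big)\mathbf 1\{|t-s|\le h\}.
\end{equation}
Let $\widehat\lambda_j$ be its $j$th largest eigenvalue, counted with multiplicity. The estimator may be indefinite, but zero is an eigenvalue of infinite multiplicity, so $\widehat\lambda_j\ge0$. The feasible critical value $\widehat q_\alpha$ is the $(1-\alpha)$-quantile of $\sum_{j\le d_T}\widehat\lambda_j\nu_j^2$ given the data.

\begin{assumption}\label{a2}
(i) $\mathrm k$ is even, and $|\mathrm k(x)-1|\le C|x|$ on $[-1,1]$ for some $C$; (ii) $h\to\infty$, $d_T\to\infty$ and $d_Th/T\to0$.
\end{assumption}

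The main theorem is the following.

\begin{theorem}\label{main}
Let Assumptions~\ref{a1}, \ref{a2} and W hold. Then
\[
\PP\{\|\sqrt Tg_w(\SSS)\|^2>\widehat q_\alpha\}\to
\begin{cases}\alpha&\text{under $H_0$, provided $\Lambda_{Zu}\ne0$,}\\ 1&\text{under a detectable alternative.}\end{cases}
\]
If $\Lambda_{Zu}\neq0$, then also $\widehat q_\alpha\to_pq_\alpha$ under both $H_0$ and $H_{\kappa,T}$.
\end{theorem}

\begin{remark}[Comparison with the original conditions]
Theorem~\ref{main} contains Theorem~4.1 of \citet{seo}. The kernel there is even, equals one at zero, is Lipschitz on some $[-c,c]$ and vanishes elsewhere, which implies (i). The requirements $h\to\infty$, $d_T\to\infty$ and $d_T=o(\sqrt{T/h})$ imply (ii). The other conditions imposed there are not needed. They are an exact order $\varphi$ of the kernel at zero, a positive limit for $h^{2\varphi+1}/T$, weighted summability of the autocovariances, $L^8$-$m$-approximability, and $\E\|Z_tu_t\|^8<\infty$.
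\end{remark}

\section{Conclusion}\label{sec5}

The size, consistency and local power of Seo's tests follow from one coupling with independent blocks. The proof shows that the estimated critical value requires no more of the data than the statistic does, and that it may use any number $d_T\to\infty$ of eigenvalues with $d_T=o(T/h)$. We have treated the model of the main theorem and have not revisited the extensions to intercepts and further covariates.

\appendix
\section*{Supplement}
\section{Mathematical appendix}

Besides Lyapunov's central limit theorem, the Cram\'er--Wold device, and the continuous mapping and Slutsky theorems, we use three textbook facts. The first two concern random elements of a separable Banach space \citep[Theorems~3.2 and~6.7]{bill}.
\begin{itemize}
\item[(F1)] Suppose that $W_T^{(k)}\to_dW^{(k)}$ for each $k$, that $W^{(k)}\to_dW$, and that $\lim_k\limsup_T\PP\{\|W_T-W_T^{(k)}\|>\epsilon\}=0$ for all $\epsilon>0$. Then $W_T\to_dW$.
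\item[(F2)] (Skorokhod.) If $W_T\to_dW$, there are copies of the $W_T$ and of $W$ on one probability space for which the convergence is almost sure.
\item[(F3)] (Weyl.) The $j$th largest eigenvalues, as given by the min--max formula, of compact self-adjoint operators $A$ and $B$ differ by at most $\|A-B\|_{\op}$.
\end{itemize}

\subsection{$L^p$-$m$-approximability}

\begin{definition}\label{def1}
Let $\xi_t=\mathfrak G(e_t,e_{t-1},\dots)$, with $\mathfrak G$ measurable and $\{e_t\}$ i.i.d. Let $\xi_{t,m}$ be obtained by replacing $e_{t-m},e_{t-m-1},\dots$ with independent copies. The sequence is $L^4$-$m$-approximable if $\E\xi_t=0$, $\|\xi_t\|_{4+\delta}<\infty$ and $\|\xi_t-\xi_{t,m}\|_{4+\delta}=O(m^{-\varrho})$ for some $\delta\in(0,1)$ and $\varrho>1$.
\end{definition}

The lemmas below apply to any $\HH$-valued $\xi_t=\mathfrak G(e_t,e_{t-1},\dots)$ such that, for some $p\in(2,4]$,
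\begin{equation}\label{dep}
\E\xi_0=0,\qquad\|\xi_0\|_p<\infty,\qquad\Delta:=\sum_{m\ge1}\|\xi_0-\xi_{0,m}\|_p<\infty .
\end{equation}
Under Assumption~\ref{a1}, $\xi_t=\eta_t(\psi)$ satisfies \eqref{dep} with $p=2+\delta/2$, where $\delta$ is the smallest of its three values. Indeed, $\E\xi_t=0$ by part (ii). With $\varepsilon_t=u_t+\langle X_t,\psi\rangle$, the Cauchy--Schwarz inequality gives $\|Z_t\varepsilon_t\|_p<\infty$ and
\[
\|\xi_t-\xi_{t,m}\|_p\le\|Z_t-Z_{t,m}\|_{2p}\|\varepsilon_t\|_{2p}+\|Z_t\|_{2p}\|\varepsilon_t-\varepsilon_{t,m}\|_{2p}=O(m^{-\varrho}).
\]

\subsection{Useful lemmas}

Assume \eqref{dep}, and put $U_m=\sum_{t=1}^m\xi_t$ and $\Gamma_s=\E[\xi_0\otimes\xi_s]$. Constants $C$ do not depend on $T$, $h$, $m$ or $n$.

For $1\le n\le T$, split $\{1,\dots,T\}$ into the blocks $I_i=\{t:(i-1)T/n<t\le iT/n\}$, $i=1,\dots,n$. Their lengths are within one of $T/n$. Take independent copies $\{e^{(i)}_t\}$ of the innovation sequence, one for each block. If $I_i$ starts at $a+1$, define
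\[
\zeta_t=\mathfrak G(e_t,\dots,e_{a+1},e^{(i)}_a,e^{(i)}_{a-1},\dots)\quad(t\in I_i),\qquad
Y_i=\frac1{\sqrt T}\sum_{t\in I_i}\zeta_t,\qquad V=\sum_{i=1}^nY_i\otimes Y_i .
\]

\begin{lemma}\label{l1}
(i) The blocks $(\zeta_t)_{t\in I_i}$ are independent, the $i$th has the law of $(\xi_1,\dots,\xi_{|I_i|})$, and \eqref{key} holds.

(ii) The series $\Lambda=\sum_s\Gamma_s$ converges absolutely in trace norm, and $m^{-1}\E[U_m\otimes U_m]\to\Lambda$ in that norm.

(iii) For nonrandom $a_t\in\HH$, $\E\|\sum_ta_t\otimes\xi_t\|_{\HS}^2\le C\sum_t\|a_t\|^2$. In particular, $\|\sum_ta_t\xi_t\|_2^2\le C\sum_ta_t^2$ for real $a_t$. Both bounds also hold for $\zeta_t$.
\end{lemma}

\begin{proof}
(i) Different blocks use disjoint sets of innovations. If $t$ is the $m$th point of its block, then $\|\xi_t-\zeta_t\|_p=\|\xi_0-\xi_{0,m}\|_p$, so each block contributes at most $\Delta$ to \eqref{key}.

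(ii) For $s\ge1$, $\xi_{s,s}$ is centered and independent of $\xi_0$. Hence $\|\Gamma_{-s}\|_{\tr}=\|\Gamma_s\|_{\tr}\le\|\xi_0\|_2\|\xi_s-\xi_{s,s}\|_2$, which is summable. Now apply dominated convergence to $m^{-1}\E[U_m\otimes U_m]=\sum_s(1-|s|/m)_+\Gamma_s$.

(iii) The left side equals $\sum_{s,t}\langle a_s,a_t\rangle\tr\Gamma_{t-s}$. Use $2|\langle a_s,a_t\rangle|\le\|a_s\|^2+\|a_t\|^2$ and (ii). For $\zeta_t$ the same sum is restricted to pairs in a common block.
\end{proof}

\begin{lemma}[Two blocks]\label{l2}
$M_m=\max_{j\le m}\|U_j\|$ satisfies $\|M_m\|_p\le C\sqrt m$.
\end{lemma}

\begin{proof}
Take $T=2m$ and $n=2$. Let $M'$ and $M''$ be the independent copies of $M_m$ formed from the two blocks of $\zeta$, and let $A=\|\zeta_1+\dots+\zeta_m\|\le M'$. Every partial sum of $\zeta$ has norm at most
\[
\max(M',A+M'')\le\max(M',M'')+\min(A,M'')\le(M'^p+M''^p)^{1/p}+\sqrt{AM''}.
\]
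By independence, $p/2\le2$ and Lemma~\ref{l1}(iii),
\[
\|\sqrt{AM''}\|_p^2=\|A\|_{p/2}\|M''\|_{p/2}\le C\sqrt m\,\|M_m\|_p .
\]
Together with \eqref{key}, this shows that $x_m=\|M_m\|_p/\sqrt m$ satisfies
\[
\sqrt2\,x_{2m}\le2^{1/p}x_m+C\sqrt{x_m}+2\Delta .
\]
Since $2^{1/p}<\sqrt2$, it follows that $x_{2m}\le\rho x_m+C$ for some $\rho<1$. Thus $x_m$ is bounded along the powers of two, which suffices because $M_m$ is nondecreasing in $m$.
\end{proof}

\begin{lemma}[Many blocks]\label{l3}
If $n\to\infty$ and $T/n\to\infty$, then $\sum_iY_i\to_dN(0,\Lambda)$, $\|V-\Lambda\|_{\HS}\to_p0$ and $\tr V\to_p\tr\Lambda$.
\end{lemma}

\begin{proof}
The $Y_i$ are independent and centered. By Lemmas~\ref{l1}(ii) and~\ref{l2},
\[
\|\E V-\Lambda\|_{\tr}\to0,\qquad L_T:=\sum_i\E\|Y_i\|^p\le Cn^{1-p/2}\to0 .
\]
Let $P_k$ project on the first $k$ vectors of an orthonormal basis. Lyapunov's theorem and the Cram\'er--Wold device give $P_k\sum_iY_i\to_dN(0,P_k\Lambda P_k)$. Also $\E\|(I-P_k)\sum_iY_i\|^2\to\tr\{(I-P_k)\Lambda\}$, which vanishes as $k\to\infty$. The first claim follows from (F1).

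Let $V'$ retain the terms of $V$ with $\|Y_i\|\le1$. Since $2<p\le4$, each of $\E\|V-V'\|_{\tr}$, $\E\|V'-\E V'\|_{\HS}^2$ and $\operatorname{Var}(\tr V')$ is at most $L_T$. This gives the other two claims.
\end{proof}

\begin{lemma}[Blocks shorter than the bandwidth]\label{l4}
Let Assumption~\ref{a2} hold, and suppose that the $\widehat\xi_t$ in \eqref{lrv} satisfy $\max_{t\le T}\|\widehat\xi_t-\xi_t\|_2\le CT^{-1/2}$. Take $n=\lceil Th^{-3/5}\rceil$. Then
\[
\widehat\Lambda_{Zu}=V+R_1+R_2,\qquad\E\|R_1\|_{\tr}\to0,\qquad\E\|R_2\|_{\HS}^2\le Ch/T .
\]
\end{lemma}

\begin{proof}
We may assume $1\le h\le T$. Put $b=T/n$, so that $1\le b\le h$ and $b\sim h^{3/5}$. For a symmetric matrix $B$ and random sequences $x,z$, let $Q_B(x,z)=T^{-1}\sum_sx_s\otimes\sum_tB_{st}z_t$. By the triangle and Cauchy--Schwarz inequalities,
\begin{equation}\label{bil}
\E\|Q_B(z,x)\|_{\tr}=\E\|Q_B(x,z)\|_{\tr}\le\Big(\frac1T\sum_s\|x_s\|_2\Big)\max_s\Big\|\sum_tB_{st}z_t\Big\|_2 .
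\end{equation}
Let $J_{st}=1$ if $s$ and $t$ lie in the same block, and $J_{st}=0$ otherwise. Then $Q_J(\zeta,\zeta)=V$. Write $K=J+K'+K''$, where $K'_{st}=(K_{st}-1)J_{st}$ and $K''_{st}=K_{st}(1-J_{st})$. With $x=\widehat\xi-\zeta$,
\[
\widehat\Lambda_{Zu}=V+\underbrace{Q_K(x,\widehat\xi)+Q_K(\zeta,x)+Q_{K'}(\zeta,\zeta)}_{R_1}+\underbrace{Q_{K''}(\zeta,\zeta)}_{R_2}.
\]

\emph{The term $R_1$.} By \eqref{key}, $T^{-1}\sum_s\|x_s\|_2\le C(T^{-1/2}+b^{-1})$. A row of $K$ has at most $2h+1$ nonzero entries, all bounded. So Lemma~\ref{l1}(iii) gives $\|\sum_tK_{st}\zeta_t\|_2\le C\sqrt h$ and $\|\sum_tK_{st}\widehat\xi_t\|_2\le C(\sqrt h+h/\sqrt T)\le C\sqrt h$. A row of $K'$ has at most $b+1$ nonzero entries, each at most $Cb/h$ in absolute value, so $\|\sum_tK'_{st}\zeta_t\|_2\le Cb^{3/2}/h$. Hence, by \eqref{bil},
\[
\E\|R_1\|_{\tr}\le C\Big(\sqrt{h/T}+\frac{\sqrt h}{b}+\frac{b^{3/2}}{h}\Big)=O\big(\sqrt{h/T}+h^{-1/10}\big).
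\]

\emph{The term $R_2$.} We have $R_2=T^{-1}\sum_i(F_i+F_i^*)$, where
\[
F_i=\sum_{t\in I_i}a_t\otimes\zeta_t,\qquad a_t=\sum_{s\in I_1\cup\dots\cup I_{i-1}}K_{st}\zeta_s\quad(t\in I_i).
\]
Given the first $i-1$ blocks, these $a_t$ are constants and the $i$th block keeps its law. Applying Lemma~\ref{l1}(iii) conditionally, and then again to $a_t$, gives $\E\|F_i\|_{\HS}^2\le C\sum_{t\in I_i}\E\|a_t\|^2\le C|I_i|h$. Each $F_i$ also has conditional mean zero, so the $F_i$ are orthogonal. Thus $\E\|\sum_iF_i\|_{\HS}^2\le CTh$.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{t1}]
Let $\xi_t=\eta_t(\psi)$, so that $\Lambda=\Lambda_\psi$. The process in the theorem is uniformly within $T^{-1/2}\|C_{XZ}\psi\|$ of $W_T(r)=T^{-1/2}U_{\lfloor Tr\rfloor}$. All paths involved lie in a separable Banach space, namely the uniform closure of the c\`adl\`ag step functions with rational jump points. By (F2), it suffices to show that $W_T\to_d\mathcal N_\psi$ in this space.

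First take $n=\lceil T^{1/3}\rceil$. By \eqref{key}, $\|W_T(1)-\sum_iY_i\|_p\le n\Delta/\sqrt T\to0$. So Lemma~\ref{l3} gives $U_T/\sqrt T\to_dN(0,\Lambda)$.

Now fix $n$, and let $\Pi_nf(r)=f(\lfloor nr\rfloor/n)$. By \eqref{key}, the $n$ increments of $\Pi_nW_T$ differ by $o_p(1)$ from the independent variables $Y_i=_dU_{|I_i|}/\sqrt T$. By the first step, each of these tends in law to $N(0,\Lambda/n)$. Hence $\Pi_nW_T\to_d\Pi_n\mathcal N_\psi$. By stationarity and Lemma~\ref{l2},
\[
\E\sup_r\|W_T(r)-\Pi_nW_T(r)\|^p\le T^{-p/2}\sum_i\E M_{|I_i|}^p\le Cn^{1-p/2}.
\]
As $n\to\infty$, this bound vanishes and $\Pi_n\mathcal N_\psi\to\mathcal N_\psi$ uniformly, by continuity of the paths. Apply (F1).
\end{proof}

\begin{proof}[Proofs of Theorems~\ref{t2} and~\ref{t3} and Corollary~\ref{c1}]
The map $g_w$ is linear and bounded in the uniform norm, and it sends $r\mapsto rv$ to $D_wv$. Since $\mu([0,r])=r$ on the support of $\mu$, Fubini's theorem gives
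\begin{equation}\label{cw}
C_w^{-2}=\iint\min(r,r')\,w(r)w(r')\,\mu(dr)\mu(dr').
\end{equation}
Therefore $\mathcal G_w\sim N(0,\Lambda_{Zu})$, and expanding in an eigenbasis gives $\|\mathcal G_w\|^2=_d\sum_j\lambda_j\nu_j^2$. By Theorem~\ref{t1}, $\sqrt Tg_w(\SSS)\to_d\mathcal G_w$ under $H_0$, while $g_w(\SSS)\to_pD_wC_{XZ}\psi\neq0$ under a detectable alternative. This proves Theorem~\ref{t2}.

If $\lambda_1>0$, conditioning on $\nu_2,\nu_3,\dots$ shows that the distribution function $F$ of $\sum_j\lambda_j\nu_j^2$ is continuous, and strictly increasing wherever it is positive. So $q_\alpha$ is the unique solution of $F(q)=1-\alpha$, and Corollary~\ref{c1} follows.

Under $H_{\kappa,T}$,
\[
\sqrt T\SSS(r)=\frac1{\sqrt T}\sum_{t\le Tr}\eta_t(0)+\frac\kappa T\sum_{t\le Tr}\{\eta_t(\bar\psi)-\eta_t(0)\}+\kappa\frac{\lfloor Tr\rfloor}TC_{XZ}\bar\psi .
\]
The middle term is uniformly $o_p(1)$ by Lemma~\ref{l2}. Applying $g_w$ gives Theorem~\ref{t3}.
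\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
On $[0,1]^2$ we have $\min(r,r')\ge rr'$, with strict inequality exactly on $(0,1)^2$. By \eqref{cw}, $D_w\le1$, with equality if and only if $w\,d\mu$ gives no mass to $(0,1)$. Since $\mu(\{0\})=0$, this means that $g_w(f)=f(1)$.

Let $v=C_{XZ}\bar\psi\neq0$, with coordinates $\beta_j$ in a complete eigenbasis of $\Lambda_{Zu}$. Index the eigenvalues by this basis, including any zeros. Then $\pi_w(\kappa,\bar\psi)=\pi(\kappa D_w)$, where
\[
\pi(c)=\PP\{\|\mathcal G_w+cv\|^2>q_\alpha\}=\PP\Big\{\sum_j(\sqrt{\lambda_j}\,\nu_j+c\beta_j)^2>q_\alpha\Big\}.
\]
The summands are independent and stochastically nondecreasing in $c\ge0$. So $\pi$ is nondecreasing (a case of the inequality of \citealp{and}), and $D_w=1$ is optimal. If some $D_w<1$ were optimal for every $\kappa$, then $\pi(D_w^j)$ would be constant over $j\in\mathbb Z$. This is impossible, because $\pi(0+)=\alpha$ and $\pi(\infty)=1$.
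\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For fixed $\psi$, including $\psi=0$, take $\xi_t=\eta_t(\psi)$. Then $\widehat\xi_t-\xi_t=-U_T/T$. Under $H_{\kappa,T}$, take $\xi_t=\eta_t(0)$. Then $\widehat\xi_t-\xi_t$ contains in addition $\kappa T^{-1/2}Z_t\langle X_t,\bar\psi\rangle$ minus its sample mean. In each case $\max_t\|\widehat\xi_t-\xi_t\|_2\le CT^{-1/2}$, so Lemmas~\ref{l3} and~\ref{l4} apply with $n=\lceil Th^{-3/5}\rceil$. They give
\[
\epsilon_T:=\|\widehat\Lambda_{Zu}-\Lambda\|_{\op}\to_p0 .
\]

In this proof, let $\lambda_j$ denote the ordered eigenvalues of $\Lambda$, and put $\ell_j=\widehat\lambda_j\mathbf 1\{j\le d_T\}\ge0$. Let $P$ project on $d_T$ orthonormal eigenvectors belonging to $\widehat\lambda_1,\dots,\widehat\lambda_{d_T}$. Since $V$ is nonnegative and $d_Th/T\to0$,
\[
\sum_j\ell_j=\tr(P\widehat\Lambda_{Zu})\le\tr V+\|R_1\|_{\tr}+\sqrt{d_T}\,\|R_2\|_{\HS}=\sum_j\lambda_j+o_p(1).
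\]
By (F3) and dominated convergence,
\[
\sum_j(\lambda_j-\ell_j)_+\le\sum_j\min(\lambda_j,\epsilon_T)+\sum_{j>d_T}\lambda_j\to_p0 .
\]
As in Scheff\'e's lemma, these two bounds combine to give
\begin{equation}\label{ell1}
\sum_j|\ell_j-\lambda_j|=\sum_j(\ell_j-\lambda_j)+2\sum_j(\lambda_j-\ell_j)_+\to_p0 .
\end{equation}

Under $H_0$ and $H_{\kappa,T}$ we have $\Lambda=\Lambda_{Zu}$. Given the data, the mean of $|\sum_j\ell_j\nu_j^2-\sum_j\lambda_j\nu_j^2|$ is at most the left side of \eqref{ell1}. So the conditional distribution function of $\sum_j\ell_j\nu_j^2$ converges in probability to the continuous function $F$ at every point. Since $F(q_\alpha-\epsilon)<1-\alpha<F(q_\alpha+\epsilon)$ for all $\epsilon>0$, we obtain $\widehat q_\alpha\to_pq_\alpha$. Theorem~\ref{t2} and Slutsky's theorem then give the limit $\alpha$ under $H_0$.

Under a detectable alternative, Markov's inequality gives $\widehat q_\alpha\le\alpha^{-1}\sum_j\ell_j=O_p(1)$, while the statistic diverges by Theorem~\ref{t2}.
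\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Anderson(1955)]{and} Anderson, T.~W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proceedings of the American Mathematical Society} 6, 170--176.

\bibitem[Anderson and Rubin(1949)]{ar} Anderson, T.~W. and H.~Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Annals of Mathematical Statistics} 20, 46--63.

\bibitem[Berkes et~al.(2013)]{bhr13} Berkes, I., L.~Horv\'ath and G.~Rice (2013). Weak invariance principles for sums of dependent random functions. \emph{Stochastic Processes and their Applications} 123, 385--403.

\bibitem[Berkes et~al.(2016)]{bhr16} Berkes, I., L.~Horv\'ath and G.~Rice (2016). On the asymptotic normality of kernel estimators of the long run covariance of functional time series. \emph{Journal of Multivariate Analysis} 144, 150--175.

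\bibitem[Bernstein(1927)]{bern} Bernstein, S. (1927). Sur l'extension du th\'eor\`eme limite du calcul des probabilit\'es aux sommes de quantit\'es d\'ependantes. \emph{Mathematische Annalen} 97, 1--59.

\bibitem[Billingsley(1999)]{bill} Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.

\bibitem[Carlstein(1986)]{carl} Carlstein, E. (1986). The use of subseries values for estimating the variance of a general statistic from a stationary sequence. \emph{Annals of Statistics} 14, 1171--1179.

\bibitem[Cerovecki and H\"ormann(2017)]{ch} Cerovecki, C. and S.~H\"ormann (2017). On the CLT for discrete Fourier transforms of functional time series. \emph{Journal of Multivariate Analysis} 154, 282--295.

\bibitem[de~Jong and Davidson(2000)]{dd} de~Jong, R.~M. and J.~Davidson (2000). Consistency of kernel estimators of heteroscedastic and autocorrelated covariance matrices. \emph{Econometrica} 68, 407--423.

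\bibitem[Doob(1953)]{doob} Doob, J.~L. (1953). \emph{Stochastic Processes}. Wiley.

\bibitem[Florens and Van~Bellegem(2015)]{fvb} Florens, J.-P. and S.~Van~Bellegem (2015). Instrumental variable estimation in functional linear models. \emph{Journal of Econometrics} 186, 465--476.

\bibitem[H\"ormann and Kokoszka(2010)]{hk} H\"ormann, S. and P.~Kokoszka (2010). Weakly dependent functional data. \emph{Annals of Statistics} 38, 1845--1884.

\bibitem[Horv\'ath et~al.(2013)]{hkr} Horv\'ath, L., P.~Kokoszka and R.~Reeder (2013). Estimation of the mean of functional time series and a two-sample problem. \emph{Journal of the Royal Statistical Society, Series B} 75, 103--122.

\bibitem[Jirak(2013)]{jirak} Jirak, M. (2013). On weak invariance principles for sums of dependent random functionals. \emph{Statistics \& Probability Letters} 83, 2291--2296.

\bibitem[Liu and Wu(2010)]{lw} Liu, W. and W.~B. Wu (2010). Asymptotics of spectral density estimates. \emph{Econometric Theory} 26, 1218--1245.

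\bibitem[Merlev\`ede and Peligrad(2013)]{mp} Merlev\`ede, F. and M.~Peligrad (2013). Rosenthal-type inequalities for the maximum of partial sums of stationary processes and examples. \emph{Annals of Probability} 41, 914--960.

\bibitem[Peligrad and Utev(2005)]{pu} Peligrad, M. and S.~Utev (2005). A new maximal inequality and invariance principle for stationary sequences. \emph{Annals of Probability} 33, 798--815.

\bibitem[Seo(2026)]{seo} Seo, W.-K. (2026). Identification-robust testing in endogenous functional linear regression with weak or irrelevant auxiliary variables. arXiv:2605.29972.

\bibitem[Seong and Seo(2025)]{ss} Seong, D. and W.-K. Seo (2025). Functional instrumental variable regression with an application to estimating the impact of immigration on native wages. \emph{Econometric Theory} 41, 1248--1283.

\bibitem[van~Delft(2020)]{vd} van~Delft, A. (2020). A note on quadratic forms of stationary functional time series under mild conditions. \emph{Stochastic Processes and their Applications} 130, 4206--4251.

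\end{thebibliography}
\end{document}
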